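\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}

\begin{document}

\title[Student's statistic with lattice observations]{Expansions of Every Order for Student's Statistic with Lattice Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the self-normalized sum of $N$ independent copies of a lattice variable $X$ with mean $0$, variance $1$ and at least three values. For every $k\ge1$ with $EX^{2k+2}<\infty$ we expand its distribution function explicitly to order $N^{-k/2}$. The maximal error, on the line or on any fixed interval, has exact order $N^{-k/2}E[X^{2k+2}\min(1,X^2/\sqrt N)]$. Each further term therefore costs two moments, whereas one suffices for non-singular observations. G\"otze and van Zwet obtained the first term for the uniform distribution on three equally spaced points.
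\end{abstract}

\maketitle

\section{Introduction}

Let $X,X_1,X_2,\dots$ be i.i.d.\ with $EX=0$ and $EX^2=1$, and put
\[
S_N=\sum_{i=1}^NX_i,\qquad T_N=\sum_{i=1}^NX_i^2,\qquad W_N=\frac{S_N}{\sqrt{T_N}},\qquad F_N(w)=P(W_N\le w),
\]
with $W_N=0$ if $T_N=0$. For $S_N/\sqrt N$ the higher order theory is classical. If $E|X|^{k+2}<\infty$, its distribution function has an expansion with $k$ correction terms and error $o(N^{-k/2})$. This holds under Cram\'er's condition, and also for lattice $X$ once the periodic terms of \citet{Es} are added. The relation between the remainder and the tails of $X$ is studied in \citet{Ib} and \citet{H82}.

For $W_N$, or equivalently for Student's statistic, \citet{H87} showed that $k+2$ moments still suffice if $X$ is non-singular. \citet{BP} obtained one term for every non-lattice $X$ with three moments, and \citet{HW} found the leading term produced by heavy tails. \citet{BeR} proved non-uniform expansions for symmetric non-singular $X$.

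If $X$ is a lattice variable with two values, then $W_N$ is an increasing function of $S_N$ and Esseen's theory applies; see \citet{BCD} for expansions of this type. With three or more values the denominator spreads the atoms of $S_N$ without removing their effect. \citet{BS} avoid the difficulty by adding a small continuous perturbation to the sample mean. The closest result for $W_N$ itself is due to \citet{GZ}, who took $X$ uniform on three equally spaced points. They found an oscillating correction of order $N^{-1/2}$ which leaves an error $O(N^{-1})$, and showed that the atoms of $W_N$ outside the origin are $O(N^{-1})$. We know of no published expansion that goes beyond this accuracy.

Here we give all terms of the expansion, and the exact order of the remainder after each of them. Our standing assumption is
\begin{equation}\label{ass}
X\text{ is lattice with at least three atoms},\quad EX=0,\quad EX^2=1,\quad EX^4<\infty.
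\end{equation}

We first describe the lattice that carries $(S_N,T_N)$. Let $x_0$ be an atom of $X$ and $h$ the maximal span. The vectors $(x-x_0,x^2-x_0^2)$, with $x$ an atom, generate a group $L$ contained in $\Z(h,2x_0h)+\Z(0,h^2)$. Three points of a parabola are never collinear, so $L$ has rank two. Hence it has a basis $(h,b')$, $(0,b)$ with $b>0$. Put
\[
\theta_N(s)=\frac{s-Nx_0}h,\qquad \eta_N(s,t)=\frac{Nx_0^2+b'\theta_N(s)-t}b .
\]
Then $(S_N,T_N)$ lies in the set $L_N$ of all $(s,t)$ for which both numbers are integers. Sums over $s$ will always run through $Nx_0+h\Z$. For $w>0$ we write
\[
z_s=2\bigl(s/w-\sqrt N\bigr).
\]
These numbers form an arithmetic progression with step $2h/w$.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Put $\gamma=EX^3$ and $\tau^2=EX^4-1-\gamma^2>0$. Let $p_\e=\sum_{j\ge0}\e^jp_j$ be the formal Edgeworth series of the vector $\xi=(X,X^2-1)$. Its Fourier transform is $\exp\{\sum_{j\ge2}\e^{j-2}i^j\kappa_j(\zeta)/j!\}$, where $\kappa_j(\zeta)$ is the $j$th cumulant of $\zeta\cdot\xi$. Thus
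\[
p_0(x,y)=\varphi(x)\,\tau^{-1}\varphi\bigl((y-\gamma x)/\tau\bigr),
\]
and $p_j$ is $p_0$ times a polynomial determined by the first $2j+4$ moments of $X$. The marginal series $f_\e=\sum_j\e^jf_j$ is the Edgeworth series of $X$, and $f_j$ requires only $j+2$ moments.

Set $\pi_\e(w,z)=(w+\e wz/2,\;z+\e z^2/4)$. For $r\ge1$ define $a_{j,r}$, $d_{j,r}$ and $Q_j$ by expanding in powers of $\e$:
\begin{align}
\sum_j\e^ja_{j,r}(w,z)&=(h\e)^r\Bigl(1+\frac{\e z}2\Bigr)\,(\partial_x^{r-1}p_\e)(\pi_\e(w,z)),\label{defa}\\
\sum_j\e^jd_{j,r}(w,z)&=h\e\,(b\e)^r\,\bigl((-\partial_y)^{r-1}p_\e\bigr)(\pi_\e(w,z)),\label{defd}
\end{align}
\begin{multline}\label{defQ}
\Phi(w)+\varphi(w)\sum_{j\ge1}\e^jQ_j(w)=\int_{-\infty}^wf_\e(x)\,dx\\
+\frac{\e w}2\int_\R\int_0^1z\Bigl(1+\frac{\e z}2\Bigr)\,p_\e\Bigl(w+\frac{\sigma\e wz}2,\;z+\frac{\e z^2}4\Bigr)\,d\sigma\,dz .
\end{multline}
Each $a_{j,r}$ and $d_{j,r}$ is a polynomial times $p_0(w,z)$. The right side of \eqref{defQ} is the formal $p_\e$-mass of $\{x\le w\sqrt{1+\e y}\}$, so the $Q_j$ are the ordinary Edgeworth polynomials of $W_N$. For instance $Q_1(w)=\gamma(2w^2+1)/6$.

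Let $\beta_r(u)=(-1)^rB_r(u-\lfloor u\rfloor)/r!$, where $B_r$ is the $r$th Bernoulli polynomial. The lattice produces two kinds of terms,
\begin{align*}
A_j(w,\theta)&=\sum_{r=1}^{j}\int_\R\beta_r\Bigl(\theta+\frac{wz}{2h}\Bigr)a_{j,r}(w,z)\,dz,\\
D_{N,j}(w)&=\sum_{r=1}^{j-1}\sum_s\beta_r\bigl(\eta_N(s,s^2/w^2)\bigr)\,d_{j,r}(w,z_s),\qquad D_{N,j}(0)=0 .
\end{align*}
Both are bounded uniformly in $w\ge0$, $\theta$ and $N$. The substitution $u=\theta+wz/(2h)$ shows that $A_j$ is smooth for $w>0$. The terms $D_{N,j}$ carry the jumps outside the origin, and $D_{N,1}=0$. For $w\ge0$ our expansion is
\begin{equation}\label{Psi}
\Psi_{N,k}(w)=\Phi(w)+\sum_{j=1}^kN^{-j/2}\Bigl\{\varphi(w)Q_j(w)+A_j\bigl(w,\theta_N(w\sqrt N)\bigr)+D_{N,j}(w)\Bigr\}.
\end{equation}
For $w<0$ put $\Psi_{N,k}(w)=1-\Psi^*_{N,k}(|w|-)$, where $\Psi^*_{N,k}$ is the function \eqref{Psi} for $-X$. Only $p_0,\dots,p_{k-1}$ and $f_k$ enter, so $\Psi_{N,k}$ is defined whenever $EX^{2k+2}<\infty$. In that case
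\[
\rho_{N,k}:=N^{-k/2}\,E\Bigl[X^{2k+2}\min\Bigl(1,\frac{X^2}{\sqrt N}\Bigr)\Bigr]=o(N^{-k/2}).
\]

\begin{theorem}\label{T1}
Assume \eqref{ass}.

\textup{(i)} If $k\ge1$ and $EX^{2k+2}<\infty$, then for all $N$
\[
\sup_{w\in\R}|F_N(w)-\Psi_{N,k}(w)|\le C\rho_{N,k}.
\]

\textup{(ii)} Uniformly in $w>0$, as $N\to\infty$,
\[
P(W_N=w)=\frac{hb}N\sum_{s:\,(s,s^2/w^2)\in L_N}p_0(w,z_s)+o\Bigl(\frac1N\Bigr).
\]

\textup{(iii)} For all $N$, $w>0$ and $\ell\ge0$,
\[
P(w\le W_N\le w+\ell)\le C\Bigl(\frac1N+\frac\ell w\Bigr).
\]
The constants depend only on the law of $X$ and, in \textup{(i)}, on $k$.
\end{theorem}

Negative $w$ in (ii) and (iii) are covered by passing to $-X$. For $w>0$ the first lattice term is
\begin{equation}\label{A1}
A_1(w,\theta)=h\varphi(w)\sum_{l\ge1}\frac1{\pi l}\exp\Bigl(-\frac{\pi^2l^2\tau^2w^2}{2h^2}\Bigr)\sin\Bigl(2\pi l\Bigl(\theta+\frac{\gamma w^2}{2h}\Bigr)\Bigr),
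\end{equation}
which is the general form of the Fourier series found by G\"otze and van Zwet.

In their example $X$ is uniform on $\{-h,0,h\}$ with $h=\sqrt{3/2}$. Let $\theta=w\sqrt{2N/3}$, and let $Z$ be normal with mean $0$ and variance $1/2$. The case $k=2$ then gives, uniformly in $w>0$,
\begin{equation}\label{ex}
\begin{split}
F_N(w)={}&\Phi(w)+\frac{A_1(w,\theta)}{\sqrt N}+\frac{\varphi(w)}N\,\frac{w^3-3w}8\\
&+\frac{\varphi(w)}N\,E\Bigl[h\Bigl(\frac Z2-\frac{5Z^3}6\Bigr)\beta_1\Bigl(\theta+\frac{wZ}{\sqrt6}\Bigr)-\frac{3w}2\beta_2\Bigl(\theta+\frac{wZ}{\sqrt6}\Bigr)\Bigr]\\
&+\frac{\varphi(w)}N\sqrt{\frac{27}{2\pi}}\sum_{n\in\Z}\beta_1\Bigl(\frac n2-\frac{n^2}{2w^2}\Bigr)e^{-6(n-\theta)^2/w^2}+O(N^{-3/2}).
\end{split}
\end{equation}
Part (ii) supplies the sharp constant in their bound for the atoms:
\begin{equation}\label{exatom}
N\sup_{w\ne0}P(W_N=w)\longrightarrow\frac{3^{3/2}}{2\pi}.
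\end{equation}
The example also shows that the factor $1/w$ in (iii) is needed. By the local limit theorem the event $\{S_N=h,\ |T_N-N|\le\sqrt N\}$ has probability of order $N^{-1/2}$, and it confines $W_N$ to an interval of length $O(N^{-1})$ around $h/\sqrt N$. The statement on short intervals in Theorem 1.1 of \citet{GZ} should therefore be read, as in its proof, for intervals at a fixed distance from the origin.

The bound in (i) is attained for every admissible law and on every interval.

\begin{theorem}\label{T2}
Assume \eqref{ass}, $k\ge1$ and $EX^{2k+2}<\infty$. For every interval $I$ of positive length there is $c>0$ such that, for all large $N$,
\[
\sup_{w\in I}|F_N(w)-\Psi_{N,k}(w)|\ge c\,\rho_{N,k}.
\]
\end{theorem}

\begin{corollary}\label{C}
Under the same assumptions, $\sup_I|F_N-\Psi_{N,k}|$ is $O(N^{-(k+1)/2})$ if and only if $EX^{2k+4}<\infty$, and it is never $o(N^{-(k+1)/2})$. For $0<\alpha<1$ it is $O(N^{-(k+\alpha)/2})$ if and only if $P(|X|>x)=O(x^{-2(k+1+\alpha)})$.
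\end{corollary}

In particular, under \eqref{ass} the one-term expansion has the error $O(N^{-1})$ of G\"otze and van Zwet exactly when $EX^6<\infty$. If $k\ge2$ and $EX^{2k}<\infty=EX^{2k+2}$, then $N^{k/2}(F_N-\Psi_{N,k-1})$ is unbounded on every interval, so no bounded $k$th term can be appended. In this sense Hall's $k+2$ moments become $2k+2$ for lattice observations.

The reason is geometric. In the central zone the parabola $s=w\sqrt t$ is nearly parallel to the lattice lines $s=\text{const}$, and for fixed $w$ it crosses only a bounded number of them. Each of these lines has probability of order $N^{-1/2}$. The conditional distribution of $T_N$ on it must therefore be known up to $o(N^{-(k-1)/2})$, and this takes $k+1$ moments of $X^2$.

Summing a local expansion by the Euler--Maclaurin formula is a standard method; see \citet[Chapter 5]{BR} and \citet{Ya}. G\"otze and van Zwet likewise sum a local expansion for $(S_N,T_N)$, and averaged sawtooth terms also occur in \citet{DH}. With $2k+2$ moments the usual bound for the total error of the local expansion is only $o(N^{-(k-1)/2})$. Section 2 gains the missing factor $N^{-1/2}$ from a weighted estimate on each lattice line and proves Theorem \ref{T1}. Section 3 contains the computations behind \eqref{A1}--\eqref{exatom} and the proofs of Theorem \ref{T2} and Corollary \ref{C}.

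\section{Proof of Theorem 1.1}

Assume $EX^{2k+2}<\infty$. We may take $N$ large. Positive constants $C$ and $c$ depend only on $k$ and the law of $X$. From now on
\[
\e=N^{-1/2},\qquad m=k+1,\qquad \delta_N=\frac{\rho_{N,k}}\e=\e^{k-1}E\bigl[X^{2m}\min(1,\e X^2)\bigr]\ge c\,\e^k .
\]
We identify $(s,t)\in L_N$ with $(x,y)=(\e s,\e(t-N))$. For given $s$, a sum over $t$ runs through all $t$ with $(s,t)\in L_N$. Put $p=\sum_{j<k}\e^jp_j$ and define signed measures on $L_N$ by
\[
q_N(s,t)=hb\,\e^2p(x,y),\qquad \Delta_N(s,t)=P(S_N=s,T_N=t)-q_N(s,t).
\]

\begin{lemma}\label{L1}
For all $(s,t)\in L_N$ and $Y\ge0$,
\begin{align}
|\Delta_N(s,t)|&\le C\e^2\delta_N(1+x^2+|y|)^{-2},\label{point}\\
\sum_{t:\,|y|\ge Y}|\Delta_N(s,t)|&\le C\e\,\delta_N(1+x^2+Y)^{-3/2}.\label{line}
\end{align}
\end{lemma}

\begin{proof}
Let $\psi(\zeta)=Ee^{i\zeta\cdot\xi}$ for $\zeta=(u,v)$, and let $\psi_0$ be its Taylor polynomial of degree $m$. The functions $R_l(\lambda)=e^{i\lambda}-\sum_{j\le l}(i\lambda)^j/j!$ satisfy $R_l'=iR_{l-1}$ and $|R_l(\lambda)|\le2|\lambda|^l\min(1,|\lambda|)$. We have
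\begin{equation}\label{split}
\psi(\e\zeta)^N=\psi_0(\e\zeta)^N+K_N(\zeta)M_N(\zeta),
\end{equation}
where
\[
K_N(\zeta)=N\,ER_m(\e\zeta\cdot\xi),\qquad M_N(\zeta)=\frac1N\sum_{j=0}^{N-1}\psi(\e\zeta)^j\psi_0(\e\zeta)^{N-1-j}.
\]
Let $\partial$ stand for any of the operators $\partial_u^l$, $0\le l\le4$, and $\partial_v^l$, $0\le l\le2$. They can be applied to $\psi$ because $EX^4<\infty$.

If $l\le m$, then
\[
|\partial K_N|\le2N\e^m(1+|\zeta|)^{m+1}E\bigl[|\xi|^m\min(1,\e|\xi|)\bigr].
\]
If $l>m$, then $\partial=\partial_u^l$ and $|\partial K_N|\le N\e^lE|X|^l\le C\e^k$. Since $|\xi|\le C(1+X^2)$, in both cases
\begin{equation}\label{K}
|\partial K_N(\zeta)|\le C\delta_N(1+|\zeta|)^{m+1}.
\end{equation}

Let $|\e\zeta|\le c_0$, with $c_0$ small. Both $\psi(\e\zeta)$ and $\psi_0(\e\zeta)$ have modulus at most $e^{-c|\zeta|^2/N}$, and their derivatives $\partial$ of positive order are $O((1+|\zeta|)/N)$. Apply Leibniz' rule to a product of $N-1$ such factors. For $j\le4$ there are $O(N^j)$ terms in which exactly $j$ factors are differentiated. Hence
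\begin{equation}\label{M}
|\partial M_N(\zeta)|\le Ce^{-c|\zeta|^2}.
\end{equation}
For $0\le\e'\le\e$ consider
\[
\Theta(\e',\zeta)=\frac{\log\psi_0(\e'\zeta)}{(\e')^2}=\int_0^1(1-\sigma)\,\zeta^{\top}(\nabla^2\log\psi_0)(\sigma\e'\zeta)\,\zeta\,d\sigma .
\]
Its real part is at most $-c|\zeta|^2$. As $\log\psi_0$ is analytic near $0$, each derivative of $\Theta$ in $(\e',\zeta)$ is bounded by a polynomial in $|\zeta|$. The Taylor polynomial of $e^\Theta$ in $\e'$ of degree $k-1$ is $\sum_{j<k}(\e')^j\hat p_j(\zeta)$. Taylor's formula therefore gives
\begin{equation}\label{P}
\bigl|\partial\bigl(\psi_0(\e\zeta)^N-\hat p(\zeta)\bigr)\bigr|\le C\e^ke^{-c|\zeta|^2}.
\end{equation}

Let $\Omega=[-\pi/h,\pi/h]\times[-\pi/b,\pi/b]$. If $|\psi(\zeta)|=1$, then $vb$ and $uh+vb'$ belong to $2\pi\Z$. Thus $|\psi|<1$ on $\Omega\setminus\{0\}$. Put $\mathcal L=1+\partial_u^4-\partial_v^2$ and
\[
E_N(\zeta)=1_\Omega(\e\zeta)\,\mathcal L\bigl[\psi(\e\zeta)^N\bigr]-\mathcal L\hat p(\zeta).
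\]
Then $|E_N(\zeta)|\le C\delta_Ne^{-c|\zeta|^2}$ on $\R^2$. For $|\e\zeta|\le c_0$ this follows from \eqref{split}--\eqref{P}, and for $|\e\zeta|>c_0$ both terms are $O(e^{-cN-c|\zeta|^2})$.

For integers $j,l$ the integral of $e^{i\zeta\cdot(jh,\,jb'+lb)}$ over $\Omega$ vanishes unless $j=l=0$. Fourier inversion on $L_N$ and on $\R^2$ thus yields
\[
(1+x^4+y^2)\Delta_N(s,t)=\frac{hb\,\e^2}{4\pi^2}\int_\R e^{-ivy}g_x(v)\,dv,\qquad g_x(v)=\int_\R e^{-iux}E_N(u,v)\,du .
\]
Here $|g_x(v)|\le C\delta_Ne^{-cv^2}$, which proves \eqref{point}.

For fixed $s$, the variable $y$ runs through a progression $y_0+b\e\Z$. Periodize $e^{-ivy_0}g_x(v)$ with period $2\pi/(b\e)$. The result has $L^2$-norm $O(\delta_N)$ over a period, so Parseval's identity gives
\[
\sum_t(1+x^4+y^2)^2\Delta_N(s,t)^2\le C\e^3\delta_N^2 .
\]
Also $\sum_{t:|y|\ge Y}(1+x^4+y^2)^{-2}\le C\e^{-1}(1+x^2+Y)^{-3}$. The Cauchy--Schwarz inequality now gives \eqref{line}.
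\end{proof}

We use the Euler--Maclaurin formula in the following form. For a Schwartz function $g$, a step $d>0$ and real $a$ and $\lambda$,
\begin{multline}\label{EM}
d\sum_{u\in a+d\Z,\;u\le\lambda}g(u)=\int_{-\infty}^\lambda g+\sum_{r=1}^{k+1}d^r\beta_r\Bigl(\frac{\lambda-a}d\Bigr)g^{(r-1)}(\lambda)\\
+O\Bigl(d^{k+1}\int_\R|g^{(k+1)}|\Bigr).
\end{multline}
For $\lambda=\infty$ the sum over $r$ is absent. Since the $z_s$ have step $2h/w$, we also have, for all $w>0$,
\begin{equation}\label{sum}
\sum_s(1+w^2+|z_s|)^{-3/2}\le C+Cw(1+w^2)^{-1/2}\le C .
\end{equation}

For $w\ge0$ let
\[
\Gamma_w=\{(s,t):s\le w\sqrt{t_+}\},\qquad H_w=\{(s,t):s\le w\sqrt N\},
\]
where $t_+=\max(t,0)$. Then $F_N(w)=q_N(\Gamma_w)+\Delta_N(\Gamma_w)$.

\begin{lemma}\label{L2}
Uniformly in $w\ge0$,
\[
q_N(\Gamma_w)=\Psi_{N,k}(w)-\e^k\int_{-\infty}^wf_k+O(\e^{k+1}).
\]
\end{lemma}

\begin{proof}
Let $w>0$. The set $\Gamma_w$ contains every line $s=\text{const}\le0$. On a line with $s>0$ it consists of the points with $y\ge y_s:=\e(s^2/w^2-N)$. Apply \eqref{EM} on each line, in the variable $-y$ and with step $b\e$. The remainder is $O(\e^{k+1}e^{-cx^2})$. Multiply by $h\e$ and sum over $s$. With $x_w(y)=w\sqrt{(1+\e y)_+}$ we obtain
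\[
q_N(\Gamma_w)=\int_\R h\e\sum_{s:\,x\le x_w(y)}p(x,y)\,dy+\Sigma_1+O(\e^{k+1}),
\]
where
\[
\Sigma_1=\sum_{r=1}^{k+1}\sum_{s>0}\beta_r\bigl(\eta_N(s,s^2/w^2)\bigr)\,h\e(b\e)^r\bigl((-\partial_y)^{r-1}p\bigr)(\e s,y_s).
\]
For $w=0$ the same holds with $\Sigma_1=0$. Next apply \eqref{EM} under the integral, with step $h\e$. This gives
\[
q_N(\Gamma_w)=\sum_{j<k}\e^j\int_{-\infty}^wf_j+\Sigma_1+\Sigma_2+\Sigma_3+O(\e^{k+1}),
\]
where
\begin{align*}
\Sigma_2&=\sum_{r=1}^{k+1}(h\e)^r\int_\R\beta_r\bigl(\theta_N(\sqrt N x_w(y))\bigr)\,(\partial_x^{r-1}p)(x_w(y),y)\,dy,\\
\Sigma_3&=\int_\R\int_w^{x_w(y)}p(x,y)\,dx\,dy .
\end{align*}

The terms of $\Sigma_1$ with $\e y_s<-3/4$, and the parts of $\Sigma_2$ and $\Sigma_3$ with $\e y<-3/4$, contribute $O(e^{-cN})$ uniformly in $w$. We discard them. The remaining terms of $\Sigma_1$ are those with $\e z_s\ge-1$, and for them $(\e s,y_s)=\pi_\e(w,z_s)$. In the integrals substitute $y=z+\e z^2/4$ with $\e z\ge-1$. Then $dy=(1+\e z/2)\,dz$ and
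\[
(x_w(y),y)=\pi_\e(w,z),\qquad \theta_N(\sqrt Nx_w(y))=\theta_N(w\sqrt N)+\frac{wz}{2h}.
\]
The functions multiplying $\beta_r$ in $\Sigma_1$ and $\Sigma_2$ are now the right sides of \eqref{defd} and \eqref{defa}, and $\Sigma_3$ is the last term of \eqref{defQ} restricted to $\e z\ge-1$. In each of them $p$ stands in place of $p_\e$. All three contain an explicit factor $\e$, so this does not affect the coefficients of $\e,\dots,\e^k$.

Expand these three functions in $\e$ to order $k$, keeping $w$, $z$ (or $z_s$) and the bounded factors $\beta_r$ fixed. If $\e z\ge-1$, $0\le\e'\le\e$ and $0\le\sigma\le1$, then
\begin{equation}\label{geo}
w+\sigma\e'wz/2\ge w/2,\qquad |z+\e'z^2/4|\ge3|z|/4 .
\end{equation}
Hence the Taylor remainders are $O(\e^{k+1}e^{-c(w^2+z^2)})$. After integration over $z$, or summation over $z_s$ by \eqref{sum}, they give $O(\e^{k+1})$. Finally, restoring the range $\e z<-1$ in the coefficients costs $O(e^{-cN})$. We have obtained every term of \eqref{Psi} except $\e^k\int_{-\infty}^wf_k$.
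\end{proof}

The missing term comes from the marginal $S_N$, for which more moments are available.

\begin{lemma}\label{L3}
Uniformly in $w\ge0$, we have $\Delta_N(H_w)=\e^k\int_{-\infty}^wf_k+O(\e^{k+1})$.
\end{lemma}

\begin{proof}
The local expansion for lattice sums \citep[Theorem 22.1]{BR} states that if $E|X|^n<\infty$ for an integer $n\ge2$, then
\[
\sup_s\,(1+|x|^n)\Bigl|P(S_N=s)-h\e\sum_{j=0}^{n-2}\e^jf_j(x)\Bigr|=o(\e^{n-1}).
\]
We use it with $n=k+3\le2k+2$. By \eqref{EM},
\[
\sum_tq_N(s,t)=h\e\sum_{j<k}\e^jf_j(x)+O(\e^{k+2}e^{-cx^2}).
\]
Thus $\sum_t\Delta_N(s,t)=h\e^{k+1}f_k(x)+O(\e^{k+2}/(1+x^2))$. Sum over $x\le w$ and replace the Riemann sum of $f_k$ by its integral.
\end{proof}

Let $U=\{(s,t):|t-N|\le N/2\}$. Since $E(X^2)^m<\infty$ and $m\ge2$, the Marcinkiewicz--Zygmund inequality gives $E|T_N-N|^m=O(N^{m/2})$. Hence $P((S_N,T_N)\notin U)=O(\e^{k+1})$, while $|q_N|(U^c)$ is exponentially small. Lemmas \ref{L2} and \ref{L3} now show that, uniformly in $w\ge0$,
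\begin{equation}\label{key}
F_N(w)-\Psi_{N,k}(w)=\Delta_N(\Gamma_w\cap U)-\Delta_N(H_w\cap U)+O(\e^{k+1}).
\end{equation}

For $w=0$ the two sets coincide. Let $w>0$, and let $(s,t)\in U$ belong to exactly one of them. Then $s/w$ lies between $\sqrt N$ and $\sqrt t$, so that
\begin{equation}\label{wedge}
x\ge w/2,\qquad |z_s|\le2|\sqrt t-\sqrt N|\le2|y| .
\end{equation}
By \eqref{line} with $Y=|z_s|/2$ and by \eqref{sum}, the $|\Delta_N|$-mass of all such points is $O(\e\delta_N)$. As $\e^{k+1}\le C\e\delta_N=C\rho_{N,k}$, this proves (i) for $w\ge0$. For $w<0$ use $F_N(w)=1-P(-W_N<|w|)$ and take left limits in the result for $-X$.

For (ii) and (iii) take $k=1$, so that $p=p_0$ and $\delta_N\to0$. The variables $(T_N-N)^2/N$ are uniformly integrable, whence $P((S_N,T_N)\notin U)=o(1/N)$.

The event $W_N=w$ corresponds to the points $(s,s^2/w^2)\in L_N$ with $s>0$. Those in $U$ satisfy \eqref{wedge}, $\e z_s\ge-1$ and $(x,y)=\pi_\e(w,z_s)$. By \eqref{point} and \eqref{geo}, each has probability
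\[
hb\,\e^2p_0(w,z_s)+O\bigl(\e^2(\delta_N+\e)(1+w^2+|z_s|)^{-2}\bigr).
\]
The other terms of the sum in (ii) have $|z_s|\ge c\sqrt N$ and are exponentially small in total. So (ii) follows from \eqref{sum}.

Now let $(s,t)\in U$ and $w\le s/\sqrt t\le w(1+1/N)$. Then $0\le s^2/w^2-t\le5$, which leaves $O(1)$ values of $t$ for each $s$. Moreover $x\ge w/2$ and $|z_s|\le2|y|+10$. By \eqref{point} each such point has probability at most $C\e^2(1+w^2+|z_s|)^{-2}$. Thus \eqref{sum} gives
\[
P\bigl(w\le W_N\le w(1+1/N)\bigr)\le C/N\qquad\text{for all }w>0 .
\]
The interval $[w,w+\ell]$ is covered by at most $1+N\ell/w$ intervals of this form, and (iii) follows. \qed

\section{Evaluation of the lattice terms and of the remainder}

To obtain \eqref{A1}, note that $a_{1,1}=hp_0$ and integrate the boundedly convergent series $\beta_1(u)=\sum_{l\ge1}\sin(2\pi lu)/(\pi l)$ term by term. At the next order, \eqref{defa} and \eqref{defd} give
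\[
a_{2,1}=h\Bigl(p_1+\frac z2p_0+\frac{wz}2\partial_xp_0+\frac{z^2}4\partial_yp_0\Bigr),\qquad a_{2,2}=h^2\partial_xp_0,\qquad d_{2,1}=hb\,p_0,
\]
where $p_1=-\frac16E(\xi\cdot\nabla)^3p_0$.

In the three-point example we may take $x_0=0$, $b'=3/2$ and $b=3$, and
\[
p_0(x,y)=\varphi(x)\frac{e^{-y^2}}{\sqrt\pi},\qquad p_1(x,y)=\Bigl(\frac{x^2y}2-\frac{y^3}3\Bigr)p_0(x,y).
\]
Hence $a_{2,1}=h(z/2-5z^3/6)p_0$. Each of the two terms on the right of \eqref{defQ} contributes $(w^3-3w)/16$ to $Q_2$. For $s=nh$ we have $z_s^2=6(n-\theta)^2/w^2$ and $\eta_N(s,s^2/w^2)=(n-n^2/w^2)/2$. This gives \eqref{ex}.

By Poisson's formula, $\sum_ne^{-6(n-\theta)^2/w^2}$ is largest at $\theta=0$. Since $e^{-u}\le1/(eu)$ for $u>0$, its value there is at most $1+\pi^2w^2/(18e)\le e^{w^2/2}$. Theorem \ref{T1}(ii) therefore bounds $NP(W_N=w)$ by $hb\,p_0(0,0)+o(1)=3^{3/2}/(2\pi)+o(1)$. The term $n=1$ attains this bound asymptotically when $1/w^2$ is an odd integer nearest to $2N/3$. This proves \eqref{exatom}.

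\begin{proof}[Proof of Theorem \ref{T2}]
On $(0,\infty)$ the function $F_N-\Psi_{N,k}$ is right-continuous with left limits, so passing to left limits does not change its supremum norm on an open interval. After shrinking $I$ and, if necessary, replacing $X$ by $-X$, we may assume that $I$ is a bounded open subinterval of $(0,\infty)$.

\medskip
\emph{Case 1: $EX^{2k+4}<\infty$.} Here $\rho_{N,k}\le C\e^{k+1}$. Theorem \ref{T1}(i), with $k+1$ in place of $k$, gives uniformly on $I$
\begin{multline}\label{next}
\e^{-k-1}\bigl(F_N(w)-\Psi_{N,k}(w)\bigr)\\
=\varphi(w)Q_{k+1}(w)+A_{k+1}\bigl(w,\theta_N(w\sqrt N)\bigr)+D_{N,k+1}(w)+o(1).
\end{multline}
The function $A_{k+1}$ is continuous, and periodic in $\theta$. So the first two terms change by $o(1)$ when $w$ moves by $O(1/N)$ in a compact part of $I$. We show that the third does not, by averaging away all but one of its summands over $s$.

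Choose $w_*\in I$ such that $\alpha_*=2h^2/(bw_*^2)$ is irrational. Since $d_{k+1,k}=hb^k(-\partial_y)^{k-1}p_0$, there is $z_*$ with $d_{k+1,k}(w_*,z_*)\ne0$. On $(0,1)$ the function
\[
\Pi(\eta)=\sum_{r=1}^kd_{k+1,r}(w_*,z_*)\beta_r(\eta)
\]
is then a polynomial of degree $k\ge1$. Pick $\eta',\eta''\in(0,1)$ with $\Pi(\eta')\ne\Pi(\eta'')$.

Let $t_*=(\sqrt N+z_*/2)^2$. Let $s_0\in Nx_0+h\Z$ be nearest to $w_*\sqrt N$, and put $s_j=s_0+jh$. For $\eta\in(0,1)$ choose the real number $t_j\in[t_*,t_*+b)$ with $\eta_N(s_j,t_j)\equiv\eta\pmod1$, and set $w_j=w_j(\eta)=s_j/\sqrt{t_j}$. For fixed $j$, as $N\to\infty$,
\[
w_j(\eta)\to w_*,\qquad w_j(\eta')-w_j(\eta'')=O(1/N).
\]

Consider the summand $s=s_{j+l}$ of $D_{N,k+1}(w_j)$, with $j$ and $l$ fixed. Its argument $z_s=2(\sqrt{t_j}-\sqrt N)+2lh/w_j$ tends to $z_*+2lh/w_*$. Further,
\[
\frac{s_{j+l}^2}{w_j^2}=t_j+2lh\frac{t_j}{s_j}+\frac{l^2h^2}{w_j^2},\qquad \frac{t_j}{s_j}=\frac{t_*}{s_0}-\frac{jh}{w_*^2}+o(1).
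\]
Therefore
\[
\eta_N(s_{j+l},s_{j+l}^2/w_j^2)\equiv\eta+\omega_{N,l}+jl\alpha_*+o(1)\pmod 1,
\]
where $\omega_{N,l}$ does not depend on $j$. For $l=0$ the left side is exactly $\eta$ modulo $1$.

Let $l\ne0$. The function $\beta_r$ lies between two trigonometric polynomials whose means are arbitrarily close to $0$, and $l\alpha_*$ is irrational. As in Weyl's equidistribution theorem, the average of $\beta_r$ over the above arguments with $1\le j\le M$ tends to $0$ if first $N\to\infty$ and then $M\to\infty$, whatever the values of $\omega_{N,l}$. The summands are dominated by $Ce^{-cl^2}$ for large $N$, with constants independent of $M$. Hence
\[
\lim_{M\to\infty}\limsup_{N\to\infty}\Bigl|\frac1M\sum_{j=1}^MD_{N,k+1}(w_j(\eta))-\Pi(\eta)\Bigr|=0 .
\]
Subtract \eqref{next} at $w_j(\eta'')$ from \eqref{next} at $w_j(\eta')$ and average over $j$. This yields
\[
\liminf_{N\to\infty}\e^{-k-1}\sup_I|F_N-\Psi_{N,k}|\ge\tfrac12|\Pi(\eta')-\Pi(\eta'')|>0 .
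\]

\medskip
\emph{Case 2: $EX^{2k+4}=\infty$.} Now $\delta_N/\e^k=E[X^{2m}\min(\sqrt N,X^2)]\to\infty$. Suppose that along a subsequence
\begin{equation}\label{contra}
\sup_I|F_N-\Psi_{N,k}|=o(\e\delta_N).
\end{equation}
Regard $\nu_N=\Delta_N/\delta_N$ as a signed measure in the $(x,y)$-plane. Summing \eqref{line} over $s$ shows that the measures $|\nu_N|$ are bounded and tight. Along a further subsequence, $\nu_N$ converges weakly to a finite signed measure $\nu$. We first compute $\hat\nu$.

Fix $\zeta=(u,v)$; in this paragraph constants may depend on $\zeta$. Two applications of \eqref{EM} give $\hat q_N(\zeta)=\hat p(\zeta)+O(\e^{k+1})$. Both $\psi(\e\zeta)$ and $\psi_0(\e\zeta)$ equal $1-\kappa_2(\zeta)/(2N)+o(1/N)$, so $M_N(\zeta)\to\hat p_0(\zeta)$. By \eqref{split}, \eqref{K} and \eqref{P},
\[
\hat\nu_N(\zeta)=\hat p_0(\zeta)K_N(\zeta)/\delta_N+o(1).
\]
Put $\lambda_N(v)=N\,ER_m(\e vX^2)/\delta_N$. The arguments $\e\zeta\cdot\xi$ and $\e vX^2$ differ by $\e(uX-v)$. By the mean value theorem, for every $B\ge1$,
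\begin{align*}
|K_N(\zeta)-\delta_N\lambda_N(v)|&\le C\e^{k-1}E\bigl[(1+|X|)^{2m-1}\min(1,\e(1+X^2))\bigr]\\
&\le C_B\,\e^k+C\delta_N/B,
\end{align*}
where we split the expectation at $|X|=B$. The left side is thus $o(\delta_N)$. It follows that $\lambda(v)=\lim\lambda_N(v)$ exists along the subsequence, and that
\begin{equation}\label{nuhat}
\hat\nu(u,v)=\hat p_0(u,v)\lambda(v).
\end{equation}

The bound for $R_m$ gives $\lambda(0)=0$ and $|\lambda(v)|\le2(1+|v|)^{m+1}$. We claim that $\lambda(v)\ne0$ for $v\ne0$. As in the converse theorems for sums \citep{Ib,H82}, this rests on the sign of a Taylor remainder. Write
\[
R_m(a)=\frac{(ia)^m}{(m-1)!}J(a),\qquad J(a)=\int_0^1(1-\sigma)^{m-1}(e^{i\sigma a}-1)\,d\sigma .
\]
For $a>0$ the function $-\Re J(a)$ is positive, and it tends to $1/m$ as $a\to\infty$. Integration by parts gives
\[
\Im J(a)=\frac{m-1}a\int_0^1(1-\sigma)^{m-2}(1-\cos\sigma a)\,d\sigma>0,
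\]
and $\Im J(a)\sim a/(m(m+1))$ as $a\to0$. Hence $\Im J(a)-\Re J(a)\ge c\min(1,a)$. Taking $a=\e vX^2$, multiplying by $X^{2m}$ and taking expectations, we get $|\lambda_N(v)|\ge c\,v^m\min(1,v)$ for $v>0$. Complex conjugation covers $v<0$, and the claim follows.

By \eqref{nuhat}, $\hat\nu$ is integrable, so $\nu$ has a density $g\in L^1(\R^2)$. For each $v$, uniqueness of the Fourier transform in $x$ shows that for almost every $x$
\begin{equation}\label{partial}
\int_\R e^{ivy}g(x,y)\,dy=\lambda(v)\,\varphi(x)\,e^{i\gamma vx-\tau^2v^2/2}.
\end{equation}
Both sides are continuous in $v$ whenever $g(x,\cdot)$ is integrable. Hence, for almost every $x$, \eqref{partial} holds for all $v$ at once.

We now test \eqref{key} at the frequency of the lattice. For $\chi\in C_c^\infty(I)$ put
\[
G_N(w)=\chi(w)\exp\{2\pi i\,\theta_N(w\sqrt N)\}.
\]
Then $\int|G_N'|=O(1/\e)$. For $(s,t)\in L_N\cap U$ let $x'=s/\sqrt t=x(1+\e y)^{-1/2}$. Since $\theta_N(s)$ is an integer,
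\begin{align*}
\int_IG_N'(w)\,(1_{\Gamma_w}-1_{H_w})(s,t)\,dw&=G_N(x)-G_N(x')\\
&=\chi(x)-\chi(x')\,e^{2\pi i(x'-x)/(h\e)} .
\end{align*}
The last expression, multiplied by the indicator of $|\e y|\le1/2$, is uniformly bounded in $(x,y)$. It converges locally uniformly to $\chi(x)(1-e^{-i\pi xy/h})$. Multiply \eqref{key} by $G_N'(w)/\delta_N$ and integrate over $I$. The left side tends to $0$ by \eqref{contra}, and the remainder contributes $O(\e^k/\delta_N)=o(1)$. By tightness and weak convergence,
\[
\int\chi(x)\bigl(1-e^{-i\pi xy/h}\bigr)\,d\nu=0 .
\]
In view of \eqref{partial} and $\lambda(0)=0$, this means that
\[
\int_I\chi(x)\,\lambda\Bigl(-\frac{\pi x}h\Bigr)\varphi(x)\exp\Bigl\{-\frac{i\pi\gamma x^2}h-\frac{\pi^2\tau^2x^2}{2h^2}\Bigr\}\,dx=0
\]
for every $\chi\in C_c^\infty(I)$. But the function multiplying $\chi$ is continuous and has no zero in $I$. So \eqref{contra} is impossible.
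\end{proof}

\begin{proof}[Proof of Corollary \ref{C}]
By the two theorems, the supremum has exact order $\rho_{N,k}$. The quantity $\rho_{N,k}/\e^{k+1}=E[X^{2k+2}\min(\sqrt N,X^2)]$ increases to $EX^{2k+4}$, which gives the first two assertions. The tail condition is necessary because $\rho_{N,k}\ge\sqrt N\,P(X^2>\sqrt N)$. If it holds, then
\begin{align*}
\e^{-k}\rho_{N,k}&\le(k+2)\int_0^\infty u^{k}\min(1,\e u)P(X^2>u)\,du\\
&\le C\int_0^\infty u^{-1-\alpha}\min(1,\e u)\,du=O(\e^\alpha).\qedhere
\end{align*}
\end{proof}

\end{document}
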